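\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\tn}[1]{\|#1\|_{[T]}}

\title{Private Stochastic Non-Convex Optimization:\\ A Short Proof of the Population Gradient Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

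\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhou, Chen, Hong, Wu and Banerjee that DP GD, DP RMSprop and DP Adam reach population gradient norm $\tilde O(\sqrt[4]{p}/\sqrt{n\epsilon})$ from $n$ samples in dimension $p$. We give a short self-contained proof. An exact identity for the gradient error, followed by Jensen's inequality, replaces privacy composition and the transfer theorem of adaptive data analysis. One deterministic inequality replaces the three convergence analyses. The new proof removes a logarithmic factor and applies to a wider range of parameters than the original. The printed statement of the theorem leaves out a restriction on $\epsilon$ that its proof uses, and has a misprint in the step size of Adam. We show by counterexamples that both must be corrected.
\end{abstract}

\section{Introduction}

In private stochastic non-convex optimization, we receive i.i.d.\ samples $\z_1,\dots,\z_n$ from an unknown distribution $\cP$. Under the constraint of differential privacy (DP) \cite{dmns}, we look for a nearly stationary point of the \emph{population loss}
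\[
f(\w)=\E_{\z\sim\cP}[\ell(\w,\z)],\qquad \w\in\R^p .
\]
Gradient perturbation methods do this by following noisy gradients of the \emph{empirical risk}
\[
\hat f(\w)=\frac1n\sum_{j=1}^n\ell(\w,\z_j).
\]
Since the iterates depend on the sample, $\nabla\hat f$ need not be close to $\nabla f$ along the trajectory.

Zhou et al.\ \cite[Theorem~3]{zhou} bound the squared population gradient norm of DP GD, DP RMSprop and DP Adam by $\tilde O(\sqrt p/(n\epsilon))$ with high probability. They first obtain $(\epsilon,\delta)$-privacy from the moments accountant \cite{abadi}. They then apply the transfer theorem of \cite{dfhprr} to each coordinate of each gradient and take a union bound. Finally they analyze the three methods separately.

In this work we prove the bound from two elementary facts. The first is the identity
\[
\tilde\g_t-\nabla f(\w_t)=\E\big[\,\bb_t+(1-\Lambda)\nabla\ell(\w_t,\z_1)\ \big|\ \tilde\g_1,\dots,\tilde\g_T\big].
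\]
Here $\tilde\g_t$ is the noisy gradient, $\bb_t$ is the injected noise, and $\Lambda$ is the likelihood ratio for replacing one sample. The tails of $\bb_t$ and $\ln\Lambda$ come from Gaussian integrals, and by Jensen's inequality they survive the conditioning. The second fact is a descent inequality that holds for arbitrary gradient errors and covers all three methods. We use no theorem about differential privacy or adaptive data analysis.

The statement in \cite{zhou} needs two corrections. It is printed for all $\epsilon>0$, but the text before it and its proof require $\epsilon$ to be small compared with the noise. Arora et al.\ \cite{arora} pointed out this omission. In addition, the printed step size of Adam differs from the one that its proof requires. We prove the theorem for all parameters admitted by the original proof, and we give a bound with one extra term for every $\epsilon$. We also show that the statement is false if either correction is left out.

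Sections~\ref{sec:related} and~\ref{sec:pre} cover earlier work and the setting. Section~\ref{sec:alg} states the two facts and the main theorem. Section~\ref{sec:erm} treats the empirical risk and states the counterexamples. The proofs are in the appendices, and Appendices~\ref{app:gen} and~\ref{app:conv} contain the entire proof of the main theorem.

\section{Related work}\label{sec:related}

{\bf DP-ERM and Generalization:}
Wang, Ye and Xu \cite{wyx} obtained the rate $\tilde O(\sqrt[4]{p}/\sqrt{n\epsilon})$ for the empirical gradient norm of DP GD, and \cite{zhou} carried it over to the population. Arora et al.\ \cite{arora} observed that the analysis of \cite{zhou} leaves an additional term $\sqrt p\,\epsilon$, which is negligible only for $\epsilon\lesssim(n\sqrt p)^{-1/3}$. They also gave a different algorithm with rate $\tilde O(n^{-1/3}+\sqrt[4]{p}/\sqrt{n\epsilon})$. Our additional term has no factor $\sqrt p$.

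\medskip\noindent{\bf Adaptive Data Analysis:}
The transfer theorem was proved with moments in \cite{dfhprr} and with a monitor argument in \cite{bnsssu}. Max-information gives another route, recently extended to R\'enyi privacy in \cite{lampert}. The simplest proof we know, and the closest to ours, is that of Jung et al.\ \cite{jung}. The idea of conditioning on the transcript, and of comparing both the answer and the population value with the posterior mean, is theirs. Shenfeld and Ligett \cite{sl} wrote the second comparison as a covariance with a Bayes factor. Our Lemma~\ref{lem:id} is a variant of these ideas, combined with the usual exchange of one sample from stability theory \cite{be}.

The simplification lies in what follows the conditioning. To use \cite{jung} here, one would convert the Gaussian mechanism's guarantee to $(\epsilon,\delta)$-privacy and prove sample accuracy by a union bound. One would then turn each of these into a posterior statement by its own tail argument, with its own slack parameter. We keep the explicit Gaussian likelihood ratio inside the conditional expectation, so Jensen's inequality handles both terms directly. The exponential moment of that ratio is the standard calculation behind \cite{abadi,bs}, and we include it.

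\medskip\noindent{\bf Adaptive Gradient Methods:}
Guo et al.\ \cite{guo} analyze Adam \cite{adam} and its relatives together, through a recursion for the distance between the momentum and the gradient, which they attribute to \cite{wfl}. We use the same recursion. Their theorem assumes unbiased gradients, and its step size shrinks with the condition number of the preconditioner. We apply the triangle inequality to whole trajectories instead. This allows biased errors and the larger steps of \cite{zhou}.

\section{Preliminaries}\label{sec:pre}

{\bf Notations:} The sample is $S=(\z_1,\dots,\z_n)\sim\cP^n$. We write $\g_t=\nabla f(\w_t)$ and $\hat\g_t=\nabla\hat f(\w_t)$. The norm $\|\cdot\|$ is Euclidean, $\x^i$ is the $i$-th coordinate of $\x$, and $x_+=\max(x,0)$. Squares, roots, quotients and minima of vectors are taken coordinatewise. For a sequence of vectors, $\tn{\x}=(\sum_{t=1}^T\|\x_t\|^2)^{1/2}$. All functions are measurable and $f$ is finite.

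\begin{defn}[Differential privacy \cite{dmns}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(S)\in E\}\le e^\epsilon\,\mathbb P\{\mathcal M(S')\in E\}+\delta$ for every event $E$ and all $S,S'$ that differ in one entry.
\end{defn}

The assumptions are those of \cite{zhou}.

\begin{asmp}\label{as:G}
$\|\nabla\ell(\w,\z)\|\le G$ for all $\w$ and $\z$.
\end{asmp}

\begin{asmp}\label{as:L}
Each $\ell(\cdot,\z)$ is at least $\ell^\star$ and has an $L$-Lipschitz gradient.
\end{asmp}

Both properties pass to $f$ and $\hat f$, and $\nabla f(\w)=\E_{\z}\nabla\ell(\w,\z)$. Any $F\ge\ell^\star$ with an $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:smooth}
F(\w+\bd)\le F(\w)+\langle\nabla F(\w),\bd\rangle+\tfrac L2\|\bd\|^2,
\qquad \|\nabla F(\w)\|^2\le 2L\,(F(\w)-\ell^\star).
\end{equation}
The second inequality follows from the first with $\bd=-\nabla F(\w)/L$.

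\section{Private Adaptive Gradient Descent}\label{sec:alg}

Algorithm~\ref{alg} and Table~\ref{tab} describe the three methods of \cite{zhou}. We absorb the step size $\eta$ into a vector $\bh_t$. All we need about $\bh_t$ is that it is a function of $\tilde\g_1,\dots,\tilde\g_t$ and that its coordinates lie in an interval $[a,A]$.

\begin{algorithm}[h]
\caption{DPAGD \cite{zhou}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} sample $S$, fixed point $\w_1$, noise level $\sigma>0$, horizon $T$. Put $\bm_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $\tilde\g_t=\hat\g_t+\bb_t$, with fresh noise $\bb_t\sim\mathcal N(0,\sigma^2\mathbf I_p)$
\STATE $\bm_t=\beta_1\bm_{t-1}+(1-\beta_1)\tilde\g_t$
\STATE $\w_{t+1}=\w_t-\bm_t/\bh_t$
\ENDFOR
\STATE {\bf Output:} $\w_R$, with $R$ uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\centering
\caption{The three methods. Here $\mathbf v_t=\min\big((1-\beta_2)\sum_{j\le t}\beta_2^{t-j}\tilde\g_j^2,\ \lambda\big)$, with $0<\beta_2<1$ and $\eta,\nu,\lambda>0$.}\label{tab}
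\smallskip
\begin{tabular}{lcccc}
\hline
 & $\beta_1$ & $\bh_t$ & $a$ & $A$\\ \hline
DP GD & $0$ & $\mathbf 1/\eta$ & $1/\eta$ & $1/\eta$\\
DP RMSprop & $0$ & $(\sqrt{\mathbf v_t}+\nu)/\eta$ & $\nu/\eta$ & $(\sqrt\lambda+\nu)/\eta$\\
DP Adam & in $(0,1)$ & $(\sqrt{\mathbf v_t}+\nu)/\eta$ & $\nu/\eta$ & $(\sqrt\lambda+\nu)/\eta$\\ \hline
\end{tabular}
\end{table}

As in the proofs of \cite{zhou}, the noise is calibrated by
\begin{equation}\label{eq:sigma}
\sigma^2=c\,\frac{G^2T\ln(1/\delta)}{n^2\epsilon^2},
\end{equation}
where $c$ is the constant of the moments accountant \cite{abadi}. Our results hold for any fixed $c>0$ and do not use the privacy guarantee.

\subsection{Generalization guarantee of Gaussian noise}\label{sec:gen}

Let $Y=(\tilde\g_1,\dots,\tilde\g_T)$ be the transcript. The iterate $\w_t=\w_t(Y)$ is a fixed function of the first $t-1$ entries of $Y$. Given $S$, the transcript therefore has the positive density
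\begin{equation}\label{eq:density}
\pi_S(y)=(2\pi\sigma^2)^{-pT/2}\exp\Big(-\frac1{2\sigma^2}\sum_{t=1}^T\Big\|y_t-\frac1n\sum_{j=1}^n\nabla\ell(\w_t(y),\z_j)\Big\|^2\Big).
\end{equation}
Draw $\z_0\sim\cP$ independently of everything else, and put
\[
S'=(\z_0,\z_2,\dots,\z_n),\qquad \Lambda=\pi_{S'}(Y)/\pi_S(Y).
\]

\begin{lemm}\label{lem:id}
We have $\E[\Lambda\mid Y]=1$ and, for every $t$,
\[
\tilde\g_t-\g_t=\E\big[\,\bb_t+(1-\Lambda)\nabla\ell(\w_t,\z_1)\mid Y\big].
\]
\end{lemm}

The two terms of this identity become the two terms of the next bound.

\begin{theo}[Gradient error]\label{thm:gen}
Under Assumption~\ref{as:G}, let $\sigma>0$ be arbitrary and put $\tau=2G\sqrt T/(n\sigma)$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\frac1T\sum_{t=1}^T\|\tilde\g_t-\g_t\|^2\le 12\,(p\sigma^2+4G^2\tau^2)\ln(3/\beta).
\]
\end{theo}

\subsection{Convergence of the population gradient}\label{sec:conv}

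The optimization step involves no probability.

\begin{lemm}\label{lem:descent}
Let $F\ge\ell^\star$ have an $L$-Lipschitz gradient, and put $\Delta=F(\w_1)-\ell^\star$. Run lines 4 and 5 of Algorithm~\ref{alg} with arbitrary vectors $\tilde\g_t$ and $\bh_t\in[a,A]^p$, where $a>0$ and
\begin{equation}\label{eq:step}
\frac La\le\frac95\cdot\frac{1-\beta_1}{1+\beta_1}.
\end{equation}
Then, for an absolute constant $C$,
\[
\sum_{t=1}^T\|\nabla F(\w_t)\|^2\le C\Big(\frac{A\Delta}{1-\beta_1}+\frac Aa\sum_{t=1}^T\|\tilde\g_t-\nabla F(\w_t)\|^2\Big).
\]
\end{lemm}

Inserting Theorem~\ref{thm:gen} into Lemma~\ref{lem:descent} gives the main theorem.

\begin{theo}[Population risk analysis]\label{thm:main}
Under Assumptions~\ref{as:G} and~\ref{as:L}, let $\epsilon>0$ and $\delta,\beta\in(0,1)$. Consider
\begin{enumerate}
\item {\bf DP GD} with $\eta=\frac1{4L}$, and put $\kappa=\sqrt L$; or
\item {\bf DP RMSprop} with $\eta\le\frac{9\nu}{5L}$, and put $\kappa=1$; or
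\item {\bf DP Adam} with $\eta\le\frac{9\nu}{5L}\cdot\frac{1-\beta_1}{1+\beta_1}$, and put $\kappa=1$.
\end{enumerate}
Let $\alpha=G\sqrt{p\ln(1/\delta)}/(n\epsilon)$ and $T=\lceil\kappa/\alpha\rceil$, and choose $\sigma$ by \eqref{eq:sigma}. With probability at least $1-\beta$ over the sample and the noise,
\begin{equation}\label{eq:general}
\E_R\|\nabla f(\w_R)\|^2=O\big((\kappa\alpha+\Gamma)\ln(3/\beta)\big),
\qquad \Gamma=G^2\min\Big\{1,\frac{\epsilon^2}{\ln(1/\delta)}\Big\}.
\end{equation}
If $\Gamma\le p\sigma^2$, then with the same probability
\begin{equation}\label{eq:main}
\E_R\|\nabla f(\w_R)\|^2=O\Big(\frac{\kappa\,G\sqrt{p\ln(1/\delta)}\,\ln(3/\beta)}{n\epsilon}\Big).
\end{equation}
The implied constants depend only on $c$ and $f(\w_1)-\ell^\star$, and in cases 2 and 3 also on $\eta,\nu,\lambda,\beta_1$.
\end{theo}

The constants in \cite[Theorem~3]{zhou} depend on the same quantities. We now check that \eqref{eq:main} contains that theorem under the hypotheses of its proof.

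\medskip\noindent{\bf Privacy parameters.}
The proof in \cite{zhou} assumes the conditions of its Theorem~2, which imply $\epsilon\le\sigma/13$ and $\delta\le\sigma/(13\ln(26/\sigma))$. These give $\Gamma\le G^2\sigma^2$. Indeed, this is trivial for $\sigma\ge1$, and for $\sigma<1$ we have $\delta<1/e$ and $\epsilon\le\sigma$. That proof also treats gradient coordinates as statistical queries bounded by one, in which case we may take $G^2\le p$. Hence $\Gamma\le p\sigma^2$. Without this normalization, \eqref{eq:main} still holds with its constant multiplied by $1+G^2/p$.

Up to constants and logarithms, the original condition is $\epsilon^3\lesssim1/(n\sqrt p)$, while ours allows $\epsilon^3\lesssim\sqrt p/n$.

\medskip\noindent{\bf Logarithmic factor.}
The bound in \cite{zhou} has $\ln(np\epsilon/\beta)$ in place of $\ln(3/\beta)$, and it assumes $n\ge2\ln(8/\delta)/\epsilon^2$. That assumption gives $n\epsilon\ge2$, so $\ln(3/\beta)\le2\ln(np\epsilon/\beta)$.

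\medskip\noindent{\bf Step sizes.}
For DP GD the step is the same, and for DP RMSprop the original range is $\eta\le\nu/(4L)$. For DP Adam, put $x=\eta L/\nu$ and $\rho=4\beta_1/(1-\beta_1)^2$. The proof in \cite[Appendix~B.3]{zhou} requires $\rho x^2+x\le1$. This means $x\le(\sqrt{\omega+\rho}-\frac12)/\rho$ with $\omega=\frac14$, whereas the printed formula has $\omega=\frac12$. For either value, $\sqrt{\omega+\rho}+\frac12\ge\sqrt{1+\rho}=\frac{1+\beta_1}{1-\beta_1}$, so
\[
\frac{\sqrt{\omega+\rho}-\frac12}{\rho}
=\frac{1+(\omega-\frac14)/\rho}{\sqrt{\omega+\rho}+\frac12}
\le\Big(1+\frac{\omega-\frac14}{\rho}\Big)\frac{1-\beta_1}{1+\beta_1}.
\]
Thus case 3 covers the intended range for every $\beta_1$. It also covers the printed range when $\rho\ge5/16$, in particular for all $\beta_1\ge0.07$.

\section{Empirical Risk Analysis and Lower Bounds}\label{sec:erm}

With $F=\hat f$, the errors in Lemma~\ref{lem:descent} are just the $\bb_t$. The empirical rate therefore needs no restriction on $\epsilon$.

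\begin{prop}\label{prop:erm}
In the setting of Theorem~\ref{thm:main}, every fixed $S$ satisfies $\E\|\nabla\hat f(\w_R)\|^2=O(\kappa\alpha)$, with $\hat f(\w_1)$ in place of $f(\w_1)$ in the constant.
\end{prop}

For the population gradient some restriction is necessary, even at $\epsilon=1$. We do not claim that $\Gamma\le p\sigma^2$ is the weakest possible one.

\begin{prop}[DP GD can overfit]\label{prop:gd}
Let $\epsilon=1$, $\delta=n^{-2}$ and $p=\lceil n^{3/5}\rceil$. There are problems with $G=L=4$ and $f(\w_1)-\ell^\star=3$ on which DP GD, tuned as in Theorem~\ref{thm:main}, satisfies
\[
\E_R\|\nabla f(\w_R)\|^2=\Omega\big(n^{-3/5}/\ln n\big)
\]
with probability tending to one as $n\to\infty$.
\end{prop}

These parameters meet the printed hypotheses of \cite[Theorem~3]{zhou}, which for $\beta=1/2$ would give $O(n^{-7/10}\ln^{3/2}n)$.

The example also shows why the condition $\epsilon\le\sigma/13$ needs normalized gradients. Replacing $\ell(\w,\z)$ by $\ell(K\w,\z)$ multiplies both sides of \eqref{eq:main} by $K^2$ and multiplies $\sigma$ by $K$. So one can arrange $\sigma=13$ and keep the violation.

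Finally, the printed step size of Adam cannot be allowed for all $\beta_1$.

\begin{prop}[The printed step size]\label{prop:adam}
Let $p=G=L=1$, $\epsilon=n^{-2/5}$ and $\delta=n^{-2}$, so that $\alpha\to0$ and $\epsilon/\sigma\to0$. There are a fixed loss and fixed parameters of DP Adam, satisfying the printed condition with $\omega=\frac12$, for which $\E_R\|\nabla f(\w_R)\|^2\ge1/2$ with probability tending to one.
\end{prop}

\section{Conclusion}

The population gradient bound for DP GD, DP RMSprop and DP Adam follows from one conditional expectation identity and one descent inequality. The identity and Theorem~\ref{thm:gen} use only that each iterate is a function of the earlier noisy gradients. They apply unchanged to any other optimizer with this property.

\appendix

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
For every bounded function $H$, exchanging $\z_0$ and $\z_1$ gives
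\[
\E[\Lambda H(Y,\z_1)]=\E\!\int H(y,\z_1)\,\pi_{S'}(y)\,dy=\E\!\int H(y,\z_0)\,\pi_S(y)\,dy=\E[H(Y,\z_0)].
\]
We may multiply $H$ by any bounded function of $Y$, so the two ends also agree conditionally on $Y$. Take $H=1$ and then $H(y,\z)=\nabla\ell(\w_t(y),\z)$. Since $\z_0$ is independent of $Y$, we get
\[
\E[\Lambda\mid Y]=1,\qquad \g_t=\E[\Lambda\nabla\ell(\w_t,\z_1)\mid Y].
\]
On the other hand, $\tilde\g_t$ is a function of $Y$, and by symmetry the pairs $(Y,\z_j)$, $1\le j\le n$, have the same law. Hence
\[
\tilde\g_t=\E[\bb_t+\hat\g_t\mid Y]=\E[\bb_t+\nabla\ell(\w_t,\z_1)\mid Y].
\]
Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put
\[
\be_t=\frac{\nabla\ell(\w_t,\z_1)-\nabla\ell(\w_t,\z_0)}{n},\qquad
M=\sum_{t=1}^T\frac{\langle\bb_t,\be_t\rangle}{\sigma^2},\qquad
N=\sum_{t=1}^T\frac{\|\bb_t\|^2}{4\sigma^2}.
\]
Then $\|\be_t\|^2/\sigma^2\le\tau^2/T$, and \eqref{eq:density} gives
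\[
1-\Lambda\le-\ln\Lambda=\sum_{t=1}^T\frac{\|\bb_t+\be_t\|^2-\|\bb_t\|^2}{2\sigma^2}\le M+\frac{\tau^2}2 .
\]
Also $1-\Lambda\le1$ and $\min(1,\tau^2/2)\le\tau$, so $(1-\Lambda)_+\le|M|+\tau$. Because $1-\Lambda$ has conditional mean zero, $\E[\,|1-\Lambda|\mid Y]=2\,\E[(1-\Lambda)_+\mid Y]$. Taking norms in Lemma~\ref{lem:id}, squaring and averaging over $t$, we obtain
\begin{equation}\label{eq:two}
\frac1T\sum_{t=1}^T\|\tilde\g_t-\g_t\|^2\le\frac{8\sigma^2}{T}\,\E[N\mid Y]+8G^2\big(\E[\,|M|\mid Y]+\tau\big)^2 .
\end{equation}

Given $S,\z_0,\bb_1,\dots,\bb_{t-1}$, the $t$-th term of $M$ is a centered Gaussian with variance at most $\tau^2/T$. Hence $\E e^{\theta M}\le e^{\theta^2\tau^2/2}$ for all real $\theta$. Also $4N$ is chi-squared with $pT$ degrees of freedom. By Jensen's inequality, for $\theta>0$,
\[
\E e^{\theta\,\E[|M|\,\mid Y]}\le\E e^{\theta|M|}\le2e^{\theta^2\tau^2/2},\qquad
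\E e^{\E[N\mid Y]}\le\E e^N=2^{pT/2}\le e^{pT/2}.
\]
Let $\xi=\ln(3/\beta)>1$ and $\theta=\sqrt{2\xi}/\tau$. By Markov's inequality, outside an event of probability at most $3e^{-\xi}=\beta$,
\[
\E[\,|M|\mid Y]\le\tau\sqrt{2\xi},\qquad \E[N\mid Y]\le pT/2+\xi .
\]
The right side of \eqref{eq:two} is then at most $12p\sigma^2\xi+48G^2\tau^2\xi$.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
In this proof $\g_t=\nabla F(\w_t)$. Put
\[
\bu_t=\tilde\g_t-\g_t,\qquad \br_t=\g_t-\bm_t,\qquad \bd_t=\w_{t+1}-\w_t,\qquad \gamma=\frac{\beta_1}{1-\beta_1}.
\]
Condition \eqref{eq:step} says that $(\gamma+\frac12)L\le\frac9{10}a$. With $\g_0=\br_0=0$, line 4 of the algorithm reads
\[
\br_t=\beta_1\br_{t-1}+\beta_1(\g_t-\g_{t-1})-(1-\beta_1)\bu_t .
\]
The triangle inequality gives $\tn\br\le\beta_1\tn\br+\beta_1(\|\g_1\|+L\tn\bd)+(1-\beta_1)\tn\bu$, that is,
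\begin{equation}\label{eq:track}
\tn\br\le\gamma L\tn\bd+U,\qquad U=\gamma\|\g_1\|+\tn\bu .
\end{equation}

Define $Q\ge0$ by $Q^2=-\sum_t\langle\bm_t,\bd_t\rangle=\sum_{t,i}\bh_t^i(\bd_t^i)^2$. Then $\tn\bd\le Q/\sqrt a$ and $\tn\bm\le\sqrt A\,Q$. Sum the first inequality of \eqref{eq:smooth} along the trajectory, write $\g_t=\bm_t+\br_t$, and use \eqref{eq:track}:
\[
-\Delta\le-Q^2+\tn\br\tn\bd+\frac L2\tn\bd^2
\le-\frac{Q^2}{10}+\frac{UQ}{\sqrt a}
\le-\frac{Q^2}{20}+\frac{5U^2}{a}.
\]
So $Q^2\le20\Delta+100U^2/a$. Since $\gamma L\le a\le A$, we have $\tn\g\le\tn\bm+\tn\br\le2\sqrt A\,Q+U$. Therefore
\[
\tn\g^2\le160A\Delta+802\,(A/a)\,U^2 .
\]
Finally, $\|\g_1\|^2\le2L\Delta$ gives $U^2\le4\gamma a\Delta+2\tn\bu^2$. The lemma follows, as $1+\gamma=1/(1-\beta_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Table~\ref{tab}, all three cases satisfy \eqref{eq:step}, $A/a=O(1)$ and $L\le2A=O(\kappa^2)$. If $\alpha>\kappa$, then $T=1$, and \eqref{eq:smooth} gives $\|\g_1\|^2=O(\kappa^2)=O(\kappa\alpha)$. This proves both claims in that case.

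Otherwise $\kappa/\alpha\le T\le2\kappa/\alpha$, so $A/T=O(\kappa\alpha)$ and $p\sigma^2=c\alpha^2T\le2c\kappa\alpha$. Moreover $\tau^2=4\epsilon^2/(c\ln(1/\delta))$. Lemma~\ref{lem:descent} with $F=f$ and Theorem~\ref{thm:gen} give, with probability at least $1-\beta$,
\[
\frac1T\sum_{t=1}^T\|\g_t\|^2=O\Big(\Big(\kappa\alpha+\frac{G^2\epsilon^2}{\ln(1/\delta)}\Big)\ln(3/\beta)\Big).
\]
The left side never exceeds $G^2$, so \eqref{eq:general} follows. If $\Gamma\le p\sigma^2$, then $\Gamma\le2c\kappa\alpha$, and we get \eqref{eq:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:erm}}

The main theorem does not depend on this appendix.

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
The case $\alpha>\kappa$ is handled as above. Otherwise, apply Lemma~\ref{lem:descent} to $\hat f$ and take expectations. Since $\E\|\bb_t\|^2=p\sigma^2$, the result is $O(A/T+p\sigma^2)=O(\kappa\alpha)$.
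\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
Let $k=p-1$, write $\w=(\x,s)\in\R^k\times\R$, and start at $\w_1=0$. Let $\z$ be uniform on the $2k$ signed standard basis vectors of $\R^k$, and put
\[
\ell(\w,\z)=-(2+\sin s)\sin\langle\x,\z\rangle-\cos s .
\]
The gradient and the Hessian have norm at most $4$, and we take $\ell^\star=-4$. If $\bar\z$ is the sample mean, then
\[
f(\w)=-\cos s,\qquad \hat f(\w)=-(2+\sin s)D(\x)-\cos s,\qquad D(\x)=\sum_{j=1}^k\bar\z^j\sin\x^j .
\]
We show that $\x$ fits the sample and then pushes $s$ away from zero. The parameters are $\eta=1/16$, $T=\Theta(n^{7/10}/\sqrt{\ln n})$ and $pT\sigma^2=O(1)$.

Let $\bB_t=\sum_{i<t}\bb_i$ for $t\le T+1$. With probability tending to one,
\[
\tfrac12\le n\|\bar\z\|^2\le2,\qquad T\|\bar\z\|_\infty=O(n^{-1/10}),\qquad
\max_t\|\bB_t\|\le\ln n,\qquad \max_t\|\bB_t\|_\infty\le n^{-1/4}.
\]
The first bound is Chebyshev's inequality, since $n\|\bar\z\|^2$ has mean $1$ and variance at most $2/k$. The second follows from Bernstein's inequality and a union bound, which give $\|\bar\z\|_\infty=O(\sqrt{\ln n/(nk)})$. The third is Doob's maximal inequality with $\E\|\bB_{T+1}\|^2=O(1)$. The last is a union bound over $pT$ Gaussians of variance $O(1/p)$. We work on this event with $n$ large.

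The update of $\x$ gives
\[
\x_t^j=c_{t,j}\,\bar\z^j-\eta\bB_t^j,\qquad c_{t,j}=\eta\sum_{i<t}(2+\sin s_i)\cos\x_i^j .
\]
Since $|c_{t,j}|\le3\eta T$, we have $\max_t\|\x_t\|_\infty=o(1)$. It follows that $c_{t,j}\ge\eta(t-1)/2$ and that $\sin\x_t^j=\theta_{t,j}\x_t^j$ with $\theta_{t,j}\in[\frac12,1]$. By Cauchy--Schwarz and $\|\bar\z\|_1\le1$,
\[
D(\x_t)\ge\frac{\eta(t-1)}4\|\bar\z\|^2-\eta\|\bar\z\|\ln n,\qquad \max_t|D(\x_t)|=o(1).
\]

The update of $s$ is
\[
s_{t+1}=s_t-\eta\sin s_t+\eta D(\x_t)\cos s_t-\eta\bb_t^p .
\]
The map $s\mapsto s-\eta\sin s$ sends $[-1,1]$ into $[-1+\eta\sin1,\,1-\eta\sin1]$, and the last two terms are uniformly $o(1)$. By induction $|s_t|\le1$ for all $t\le T+1$, so $\cos s_t\ge\frac12$. Summing the updates,
\[
\sum_{t=1}^T\sin s_t=\sum_{t=1}^TD(\x_t)\cos s_t-\frac{s_{T+1}}\eta-\bB_{T+1}^p
\ge\frac{\eta T(T-1)}{32n}-O\Big(\frac{T\ln n}{\sqrt n}+1\Big)=\Omega\Big(\frac{T^2}n\Big).
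\]
By Cauchy--Schwarz, $\E_R\|\nabla f(\w_R)\|^2=\frac1T\sum_t\sin^2s_t=\Omega(T^2/n^2)=\Omega(n^{-3/5}/\ln n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adam}]
Take $\ell(w,\z)=-\cos w$, any $\beta_2$, and
\[
\nu=1,\qquad \beta_1=\sqrt\lambda=10^{-3},\qquad \eta=\sqrt{1+4\pi^2}<7,\qquad w_1=\arctan(2\pi).
\]
For this $\beta_1$, the printed condition allows every $\eta\le50$. The map $\Phi(w)=w-\eta\sin w$ satisfies $\Phi(w_1)=w_1-2\pi$, $\Phi'(w_1)=0$ and $|\Phi''|<7$. So it sends points within $0.1$ of $w_1+2\pi\mathbb Z$ to points within $0.035$ of that set.

Since $T\to\infty$ and $\sigma^2=O(1/T)$, all $|b_t|$ are at most $10^{-3}$ with probability tending to one. On this event $|m_t|\le2$, and
\[
|w_{t+1}-\Phi(w_t)|\le\eta\,\big(3\beta_1+|b_t|+2\sqrt\lambda\big)\le0.042 .
\]
By induction, every $w_t$ lies within $0.1$ of $w_1+2\pi\mathbb Z$. Hence $f'(w_t)=\sin w_t\ge2\pi/\eta-0.1>0.8$ for all $t$.
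\end{proof}

\end{document}
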